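# Eigenvalue multiplicity and inexact restoration in bilevel eigenvector problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel problems in which the leader chooses a real symmetric matrix of order $m$ from a linear family with $n$ parameters, and the follower returns an invariant subspace for its $p$ smallest eigenvalues. The leader's smooth objective depends only on this subspace. Under a transversality condition that almost every family satisfies, we determine exactly which multiplicities can occur at a local solution that is not an unconstrained stationary point of the objective. If $n>p(m-p)$, the spectral gap is closed at every such solution. For $p=1$, $n\ge m$, a $C^2$ objective and almost every family, none of these solutions satisfies the approximate gradient projection (AGP) condition on which bilevel inexact restoration is based. We give an optimality condition that they do satisfy. For transversal families and $C^2$ objectives, a modified inexact-restoration method approximates it in $O(\varepsilon^{-2})$ iterations, with no assumption on the gap.

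**Keywords** Bilevel programming · Eigenvector optimization · Multiple eigenvalues · Inexact restoration

## 1 Introduction

This paper concerns bilevel problems of the form

$$
\underset{x,P}{\text{Minimize}}\quad F(P)\qquad\text{s.t.}\qquad |x|=1,\qquad P\in\arg\min_{Q\in\mathcal G}\ \langle A(x),Q\rangle. \tag{1}
$$

Here $A(x)=\sum_{i=1}^n x_iA_i$, the $A_i$ belong to the space $\mathbb S$ of real symmetric $m\times m$ matrices, and $\mathcal G$ is the manifold of orthogonal projectors of rank $p$, with $1\le p<m$. The function $F$ is continuously differentiable. We use the trace inner product and write $\tau_j=j(j+1)/2$. Throughout, $n<\tau_m$.

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $A(x)$. The follower's solution is unique exactly when the gap $\lambda_{p+1}-\lambda_p$ is positive. Otherwise the leader chooses among the solutions. For $p=1$ we have $P=yy^T$, where $y$ is a unit eigenvector for $\lambda_1$. The feasible set is compact, so (1) has a solution. We call a local solution *binding* if $P$ is not a stationary point of $F$ on $\mathcal G$, that is, if the lower level actually restricts the leader.

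Andreani, Castro, Chela, Friedlander and Santos [3] introduced an inexact-restoration method that solves the lower level problem with $x$ fixed and seeks points satisfying the AGP condition of [12]. To show the value of keeping the two levels, they point to the smallest eigenvector problem. Its KKT reformulation admits all the other eigenpairs, and a global lower level solver discards them. This argument presupposes that the solution is among the stationary points of the reformulation, as it is when $\lambda_1$ is simple. We therefore ask: *what is the multiplicity of the critical eigenvalue at a solution?*

Multiple eigenvalues occupy a set of parameters of codimension two, so one might expect them to play no role. Our main contribution shows that they are often unavoidable. For $p=1$ and almost every family, the multiplicity $\ell$ of $\lambda_1$ at every binding local solution, for every $F$, satisfies

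$$
\tau_\ell\le n<\tau_m-\tau_{m-\ell}. \tag{2}
$$

In particular $\ell>n/m$, and $\lambda_1$ cannot be simple once $n\ge m$. Every $\ell$ allowed by (2) occurs at the global solutions of an open set of problems. We obtain the corresponding classification for all $p$.

The closest earlier result is due to Pataki [16]. He proved that, when a sum of extreme eigenvalues of an affine family with enough parameters is minimized, eigenvalues coalesce at the extreme points of the solution set. The generic ranks in semidefinite programming were studied further in [1, 15]. These are convex problems about eigen*values*, whereas (1) is nonconvex and its objective may be discontinuous as a function of $x$.

Pataki's dimension count, which we also use, shows that for $n>p(m-p)+1$ *some* solution of (1) has a closed gap. This says little here, because $F$ is constant on the cone of matrices that give the same $P$, and the leader might keep a gap at no cost. The new step is to prove that, at a binding local solution, this cone contains only one admissible $x$. The conclusion then holds at *every* such solution, with a sharp threshold.

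Mirrlees [14] showed that the KKT approach can miss the solution when the follower has several minimizers. Recent methods for nonconvex lower levels assume nondegenerate critical points [8] or solution manifolds that vary smoothly with $x$ [4, 13]. Both assumptions fail where a gap closes. The conic constraint used below is a second-order condition for the follower, as in [19].

Section 2 gives a regular reformulation of (1) and an optimality condition. Section 3 contains the classification. Section 4 shows that the AGP condition excludes the solutions and describes a modified algorithm. Section 5 discusses examples, and Sect. 6 lists open questions.

## 2 The lower level problem as a conic constraint

Given $P\in\mathcal G$, we write symmetric matrices in blocks with respect to $\operatorname{range}P\oplus\ker P$:

$$
B=\begin{pmatrix}B_-&B_0^T\\ B_0&B_+\end{pmatrix}.
$$

Define a closed convex cone and its dual by

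$$
\mathcal K_P=\{B: B_-\preceq0,\ B_+\succeq0,\ B_0=0\},\qquad \mathcal K_P^*=\{Z: Z_-\preceq0,\ Z_+\succeq0\}.
$$

By Ky Fan's principle, $P$ solves the lower level problem if and only if $A(x)-\lambda I\in\mathcal K_P$ for some $\lambda$. We shall repeatedly use that

$$
B\in\mathcal K_P,\quad Z\in\mathcal K_P^*,\quad\langle B,Z\rangle=0\quad\Longrightarrow\quad B_\pm Z_\pm=0. \tag{3}
$$

For a block diagonal $B$, let $T_BK=B_+K-KB_-$, acting on $(m-p)\times p$ matrices $K$. The operator $T_B$ is self-adjoint and linear in $B$. It vanishes exactly when $B\in\mathbb RI$, and it is positive semidefinite when $B\in\mathcal K_P$. Put $G=(\nabla F(P))_0$. A local solution is binding exactly when $G\ne0$.

Let $\mathcal L=\operatorname{span}\{I,A_1,\dots,A_n\}$. Our assumptions involve only the family of matrices.

**A1.** The matrices $I,A_1,\dots,A_n$ are linearly independent.

**A2.** For every unit vector $x$, if $Z\in\mathcal L^\perp$ commutes with $A(x)$ and $\operatorname{tr}(A(x)^jZ)=0$ for all $j\ge0$, then $Z=0$.

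Assumption A2 is Arnold's transversality condition [5], in the form used in [6]; see [18] for its role in eigenvalue optimization. It is unchanged by shifting or scaling $A(x)$, so it applies to every matrix in $\mathcal L\setminus\mathbb RI$. The results of this section use A2 only at the matrix concerned.

**Lemma 2.1** *Assume A1 and A2. Let $B\in\mathcal L\setminus\mathbb RI$ be block diagonal. If $Z\in\mathcal L^\perp$, $B_\pm Z_\pm=0$ and $T_BZ_0=0$, then $Z=0$.*

*Proof* The equations give $BZ=ZB$. For $j\geq1$ we have $\operatorname{tr}(B^jZ)=\operatorname{tr}(B_-^jZ_-)+\operatorname{tr}(B_+^jZ_+)=0$. Also $\operatorname{tr}Z=0$, since $I\in\mathcal L$. Now apply A2. □

For $s=(x,\lambda,P)$ with $|x|=1$, put $M(s)=A(x)-\lambda I$. We parameterize a neighborhood of $s$ by $d=(\xi,\nu,K)$, with $\xi\perp x$, through

$$
s\oplus d=\Big(\frac{x+\xi}{|x+\xi|},\ \lambda+\nu,\ e^{\hat K}Pe^{-\hat K}\Big),\qquad \hat K=\begin{pmatrix}0&-K^T\\K&0\end{pmatrix}.
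$$

The gradient of $d\mapsto F(s\oplus d)$ at zero is $(0,0,2G)$. The point $s\oplus d$ is feasible if and only if

$$
\Phi_s(d)\equiv e^{-\hat K}M(s\oplus d)e^{\hat K}\in\mathcal K_P. \tag{4}
$$

The derivative of $\Phi_s$ at zero is $J_sd=A(\xi)-\nu I+[M,\hat K]$, where $M=M(s)$ and the bracket denotes the commutator. If $M$ is block diagonal, then $\langle Z,[M,\hat K]\rangle=2\langle T_MZ_0,K\rangle$.

Robinson's constraint qualification for (4) states that no nonzero $Z\in\mathcal K_P^*$ satisfies $J_s^*Z=0$ and $\langle Z,M\rangle=0$. It has two standard consequences [9, 17]. Local minimizers have Lagrange multipliers, and nearby feasible points persist under $C^1$-small perturbations of the constraint mapping.

**Theorem 2.2** *Assume A1 and A2. Robinson's condition holds at every feasible $s$. If $(x,P)$ is a local solution of (1), there is a unique $Z$ such that*

$$
Z\in\mathcal L^\perp\cap\mathcal K_P^*,\qquad T_{A(x)}Z_0=G. \tag{5}
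$$

*Proof* The multiplier conditions are $Z\in\mathcal K_P^*$, $\langle Z,M\rangle=0$ and $J_s^*Z=(0,0,2G)$. The first two components of the last equation make $Z$ orthogonal to $I$ and to $A(\xi)$ for $\xi\perp x$. Together with $\langle Z,M\rangle=0$, this means $Z\in\mathcal L^\perp$. The third component is $T_MZ_0=G$. Hence the multiplier conditions are exactly (5).

If $G$ is replaced by zero, (3) and Lemma 2.1 give $Z=0$. This proves Robinson's condition, and so the existence of $Z$. By (3), Lemma 2.1 also applies to the difference of two multipliers. □

## 3 Multiplicity at the solutions

For a feasible $(x,P)$, take $\lambda=(\lambda_p+\lambda_{p+1})/2$, $M=A(x)-\lambda I$ and $N=\ker M$. The *type* of $(x,P)$ is the pair

$$
a=\dim(N\cap\operatorname{range}P),\qquad b=\dim(N\cap\ker P).
$$

If the gap is positive, the type is $(0,0)$. Otherwise $a,b\ge1$, and $\lambda_p=\lambda_{p+1}$ has multiplicity $a+b$.

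Let $\mathbb S(N)$ be the space of symmetric matrices with range in $N$. Let $\mathcal W$ be the space of block diagonal matrices that vanish on $N$, so that $\dim\mathcal W=\tau_{p-a}+\tau_{m-p-b}$.

### 3.1 Bounds on the type

**Theorem 3.1** *Assume A1 and A2, and let $(x,P)$ be a binding local solution of (1). Then $x$ is the only unit vector for which $P$ solves the lower level problem. Moreover, either*

$$
(a,b)=(0,0)\quad\text{and}\quad n\le p(m-p), \tag{6}
$$

*or $a,b\ge1$ and*

$$
\tau_{a+b}\le n<\tau_m-\tau_{p-a}-\tau_{m-p-b}. \tag{7}
$$

For $p=1$, these alternatives combine into (2).

*Proof* We first show that

$$
\mathcal L\cap\mathcal K_P\subset\operatorname{span}\{M,I\}. \tag{8}
$$

Suppose that $M'\in\mathcal L\cap\mathcal K_P$ is independent of $M$ and $I$. For $t>0$, the matrix $M_t=M+tM'$ lies in $\mathcal L\cap\mathcal K_P$. Up to a shift, it is a positive multiple of $A(x_t)$, where $|x_t|=1$ and $x_t\to x$ as $t\to0$. The points $(x_t,P)$ are feasible and have the same objective value as $(x,P)$. Therefore they are local solutions for small $t$.

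After scaling, Theorem 2.2 gives $Z^t\in\mathcal L^\perp\cap\mathcal K_P^*$ with $T_{M_t}Z^t_0=G$. By (3), all these multipliers belong to the fixed linear space

$$
\mathcal Z=\{Z\in\mathcal L^\perp: M_\pm Z_\pm=M'_\pm Z_\pm=0\}.
$$

For $B$ in the plane $\mathcal P=\operatorname{span}\{M,M'\}$, define $\Lambda_B$ on $\mathcal Z$ by $\Lambda_BZ=T_BZ_0$. By Lemma 2.1, $\Lambda_B$ is injective for every nonzero $B\in\mathcal P$, whether or not $B$ lies in $\mathcal K_P$.

The minors of order $\dim\mathcal Z+1$ of the augmented matrix $[\Lambda_B\mid G]$, if there are any, are homogeneous polynomials in $B$. They vanish at $M_t$ for an interval of values of $t$, so they vanish on $\mathcal P$. Injectivity now gives $G\in\operatorname{range}\Lambda_B\subset\operatorname{range}T_B$. Since $T_B$ is self-adjoint,

$$
G\perp\ker T_B\qquad\text{for every nonzero }B\in\mathcal P. \tag{9}
$$

The positive semidefinite operators $T_M$ and $T_{M'}$ can be diagonalized simultaneously by a congruence. Each vector of the diagonalizing basis is annihilated by a nontrivial linear combination of the two operators. By (9), $G$ is orthogonal to a basis. This contradicts $G\neq0$ and proves (8).

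If $(x',P)$ is feasible, (8) and A1 give $x'=\pm x$. The negative sign would make both $T_M$ and $-T_M$ positive semidefinite, so that $M\in\mathbb RI$, contrary to A1. This proves uniqueness.

If $B\in\mathcal L\cap\mathcal W$, then $M+tB\in\mathcal K_P$ for small $t$. By (8), $B\in\operatorname{span}\{M,I\}$. Thus $\mathcal L\cap\mathcal W$ has dimension two if $N=\{0\}$, and dimension one otherwise.

The multiplier $Z$ in (5) is nonzero because $G\ne0$. By (3), its diagonal blocks have range in $N$, so $Z$ is orthogonal to $\mathcal L+\mathcal W$. Hence

$$
(n+1)+\dim\mathcal W-\dim(\mathcal L\cap\mathcal W)\le\tau_m-1.
$$

Since $\tau_m-\tau_p-\tau_{m-p}=p(m-p)$, this gives (6) and the upper bound in (7).

Finally, A2 implies $\mathcal L^\perp\cap\mathbb S(N)=\{0\}$. The orthogonal projection of $\mathcal L$ into $\mathbb S(N)$ is therefore onto. Its kernel contains $M\ne0$, so $\tau_{a+b}\le n$. □

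*Remark 3.2* The bounds also apply to an affine family on a box, which is the kind of parameter set used in [3]. Suppose that a binding local solution has $n-1$ variables strictly between their bounds. Absorb the other variables into the constant matrix and normalize. This gives a local solution of (1) with $n$ matrices, and (6) or (7) holds if these matrices satisfy A1 and A2.

### 3.2 Genericity of the assumptions

**Lemma 3.3** *The families satisfying A1 and A2 form an open subset of $\mathbb S^n$ whose complement has measure zero. The validity of A2 at a given $x$ persists under small changes of the family and of $x$.*

*Proof* The assertion about A1 follows from $n<\tau_m$. A failure of A2 is witnessed by a pair $(x,Z)$ with $|x|=|Z|=1$ satisfying polynomial equations. Compactness gives both openness assertions.

The symmetric matrices with a prescribed ordered list of multiplicities form a manifold. Its tangent space at $B$ is spanned by the powers of $B$ and the commutators of $B$ with skew matrices [5, 6]. Its normal space thus consists of the $Z$ that commute with $B$ and are orthogonal to all its powers.

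The mapping $(A_1,\dots,A_n,x)\mapsto A(x)$ is a submersion for $|x|=1$. By the parametric transversality theorem, for almost every family the mapping $x\mapsto A(x)$ is transversal to each of these finitely many manifolds. A normal vector orthogonal to all the $A_i$ must then vanish. □

### 3.3 Sharpness of the bounds

**Theorem 3.4** *Let $n\ge1$. Suppose that (6) holds, or that $1\le a\le p$, $1\le b\le m-p$ and (7) holds. There is a nonempty open set of data $(A_1,\dots,A_n,C)$, satisfying A1 and A2, for which every global solution of (1) with $F(P)=\langle C,P\rangle$ is binding and has type $(a,b)$.*

*Proof* We construct one problem, determine its global solution, and then perturb it.

*Construction.* Let $P=\operatorname{diag}(I_p,0)$. Choose a diagonal $M\in\mathcal K_P$ with $a$ zeros in the first block, $b$ zeros in the second, and its remaining entries nonzero and distinct. The hypotheses imply $a+b<m$, so there are indices $i\le p<j$ with $M_{ii}<M_{jj}$. Let $\Pi_-$ and $\Pi_+$ project onto the two parts of $N=\ker M$. Put

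$$
E=e_ie_j^T+e_je_i^T,\qquad Z=E-b\,\Pi_-+a\,\Pi_+,\qquad G=T_MZ_0\neq0.
$$

Then $Z\in\mathcal K_P^*$, and $Z$ is orthogonal to $I$ and $M$. Let $\mathcal O$ be the orthogonal complement of $\mathbb S(N)\oplus\mathcal W$; it contains $E$. Define

$$
\mathcal L=\operatorname{span}\{I,M\}\oplus\big\{B-\tfrac12\langle Z,B\rangle E:\ B\in\mathbb S(N),\ \operatorname{tr}B=0\big\}\oplus\mathcal O',
$$

where $\mathcal O'\subset\mathcal O\cap E^\perp$ has dimension $n-1$ in case (6) and $n-\tau_{a+b}$ in case (7). The inequalities say precisely that such a subspace exists.

We have $\dim\mathcal L=n+1$, $Z\in\mathcal L^\perp$ and $\mathcal L\cap\mathcal W\subset\operatorname{span}\{I,M\}$. Complete $I$ and $A_1=M$ to a basis of $\mathcal L$, and let $x=e_1$.

Assumption A2 holds at $x$. Indeed, the nonzero eigenvalues of $M$ are simple, so a matrix satisfying the hypotheses of A2 is a traceless element of $\mathbb S(N)$. Orthogonality to the middle summand of $\mathcal L$ forces it to vanish.

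*Global optimality.* Let $(x',P')$ be feasible, with $M'=A(x')-\lambda'I\in\mathcal K_{P'}$. Below, $c$ denotes positive constants independent of this point. Using principal angles, write $P'=e^{\hat K}Pe^{-\hat K}$ with $|K|\le2|P'-P|$. Put

$$
B=e^{-\hat K}M'e^{\hat K}\in\mathcal K_P,\qquad \sigma=\langle Z,B\rangle\ge0,\qquad \eta=|K|+\sqrt\sigma.
$$

The blocks of $B$ are semidefinite and bounded, so $|B\Pi_\pm|^2\le c\sigma$. Hence $M'$ is within $c\eta$ of $\mathcal W$. As $M'\in\mathcal L$, it is also within $c\eta$ of $\mathcal L\cap\mathcal W$. Thus $x'$ is within $c\eta$ of $x$ or of $-x$.

In the second case $T_B+T_M=O(\eta)$. Both operators are positive semidefinite and $T_M\ne0$, so $\eta$ is bounded away from zero. In either case, therefore,

$$
|x'-x|\le c\eta,\qquad \operatorname{dist}(B-M,\mathbb RI)\le c\eta. \tag{10}
$$

Expanding $M'=e^{\hat K}Be^{-\hat K}$ and using (10), we obtain

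$$
0=\langle Z,M'\rangle=\sigma-\langle Z,[B,\hat K]\rangle+O(|K|^2)=\sigma-2\langle G,K\rangle+O(|K|\eta).
$$

It follows that $2\langle G,K\rangle\ge\sigma/2-c|K|^2$.

Let $D$ have zero diagonal blocks and $D_0=G$, and take $C=D-\kappa P$. We have $\langle D,P'-P\rangle=2\langle G,K\rangle+O(|K|^2)$ and $\langle P,P-P'\rangle=|P'-P|^2/2$. For sufficiently large $\kappa$,

$$
\langle C,P'-P\rangle\ge\sigma/2+|K|^2.
$$

By (10), $(x,P)$ is the unique global solution. It is binding, and $Z$ is its multiplier.

*Perturbation.* Consider data converging to those just constructed, with global solutions $(x^k,P^k)$. By Robinson's condition, the perturbed problems have feasible points converging to $(x,P)$. Compactness and uniqueness then give $(x^k,P^k)\to(x,P)$. These solutions are binding for large $k$, and in case (6) their gap is positive.

In case (7), Lemma 3.3 and Theorem 2.2 provide multipliers $Z^k$ for large $k$. They are bounded, since otherwise a normalized limit would contradict Robinson's condition. By uniqueness, $Z^k\to Z$. Their diagonal blocks therefore have ranks at least $a$ and $b$. By (3), the type $(a_k,b_k)$ satisfies $a_k\ge a$ and $b_k\ge b$. Continuity of the eigenvalues gives $a_k+b_k\le a+b$, so the type is $(a,b)$.

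The conclusion thus holds in a neighborhood of the constructed data. We intersect this neighborhood with the open dense set given by Lemma 3.3. □

## 4 Inexact restoration

### 4.1 The AGP condition

In this subsection $p=1$, which is the case mentioned in [3]. We allow $F$ to be any $C^2$ function of $y$. Theorem 3.1 still applies, because its proof uses $F$ only locally and $y\mapsto yy^T$ is a local diffeomorphism. Put $g(y)=(I-yy^T)\nabla F(y)$. The KKT reformulation is

$$
\underset{x,\lambda,y}{\text{Minimize}}\quad F(y)\qquad\text{s.t.}\qquad |x|^2=1,\quad |y|^2=1,\quad (A(x)-\lambda I)y=0. \tag{11}
$$

A feasible point of (11) is an *AGP point* if it is the limit of a sequence along which the projection of the gradient onto the null space of the constraint Jacobian tends to zero. Following [3], it is a *strong AGP point* if, in addition, $\lambda=\lambda_1$.

**Theorem 4.1**

1. *For each $F$ of class $C^2$ and almost every family, $\lambda$ is simple at every AGP point with $g(y)\ne0$. Consequently, if $n\ge m$, no binding local solution is an AGP point.*
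2. *If $n\ge2m-2$, then for almost every family and every $F$, problem (11) has no AGP point with $g(y)\neq0$.*

*Proof* We may assume A1 and A2. Put $M=A(x)-\lambda I$. Eliminating the multipliers of the two normalizations, the KKT conditions of (11) become

$$
w^Ty=0,\qquad Mw=g(y),\qquad w^TA_iy=0\quad(i=1,\dots,n). \tag{12}
$$

If $g(y)$ is replaced by zero, then $Z=wy^T+yw^T$ lies in $\mathcal L^\perp$ and satisfies $MZ=0$. By A2, $w=0$. The constraint gradients are therefore independent. The projected gradient is then continuous near each feasible point, so every AGP point satisfies (12).

Suppose that $g(y)\ne0$ and $\lambda$ is multiple. There is a unit vector $v\perp y$ with $Mv=0$. By (12), $v\perp g(y)$, so $m\ge3$, and the vectors $y,v,w$ are independent. The tuples $(x,\lambda,y,v,w)$ with these orthogonality and independence properties form a $C^1$ manifold of dimension

$$
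(n-1)+1+(m-1)+(m-3)+(m-1)=n+3m-5.
$$

Fix such a tuple. The equations $My=Mv=0$ and $Mw=g(y)$ prescribe $A(x)$ on a three-dimensional subspace. They impose $3m-3$ independent affine conditions on the family. The equations $w^TA(\xi)y=0$, for $\xi\perp x$, impose $n-1$ further independent conditions.

The exceptional families thus lie in a $C^1$ union of affine spaces of codimension $n+3m-4$, indexed by a manifold of smaller dimension. This union has measure zero. The second assertion of item 1 follows from Theorem 3.1.

For item 2, note that $g(y)\ne0$ implies $w\ne0$. Orthonormal pairs $(y,w/|w|)$ form a manifold of dimension $2m-3$, and each imposes $n$ independent linear conditions $w^TA_iy=0$. For $n>2m-3$, the resulting set of families has measure zero. □

This does not contradict the convergence theorem of [3]. It shows that the hypotheses of that theorem cannot hold along a sequence converging to one of these solutions.

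In particular, [3] bounds the restoration step by a multiple of the KKT residual. Suppose that $\lambda_1$ is multiple, and take a unit vector $v\in N$ orthogonal to $y$. By the last paragraph of the proof of Theorem 3.1, some $B\in\mathcal L$ has projection $-vv^T$ on $\mathbb S(N)$. As $t\downarrow0$, the residual of $y$ for $M+tB$ tends to zero, while the lowest eigenvector tends to $\pm v$. An exact global restoration with $x$ fixed therefore violates the bound.

### 4.2 Description of the algorithm

We return to general $p$ and make two changes to the scheme of [3]. The tangent set includes the cone $\mathcal K_P$, and the restoration may move $x$. The line search and its analysis follow [11]; see [10] for the complexity of inexact restoration in nonlinear programming.

For $s=(x,\lambda,P)$, let $\bar M(s)$ be the projection of $M(s)$ onto $\mathcal K_P$. Define

$$
h(s)=|M(s)-\bar M(s)|,\qquad \Psi(s,\theta)=\theta F(s)+h(s),
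$$

where $F(s)=F(P)$. The sublevel sets of $h$ are compact. In each step below, $P$ and $G$ refer to the point at which the step is computed.

**Algorithm 4.2** Choose $s^0$ and $\theta_{-1}>0$. For $k=0,1,\dots$, perform the following steps.

**Step 1. Restoration phase.** Compute the least-norm solution $d$ of $M(s^k)+J_{s^k}d\in\mathcal K_P$. If it exists and $h(s^k\oplus d)\le h(s^k)/2$, set $z^k=s^k\oplus d$. Otherwise keep $x^k$ and diagonalize $A(x^k)$ to obtain $z^k$ with $h(z^k)=0$.

**Step 2. Penalty parameter.** Let $\theta_k$ be the largest $\theta\le\theta_{k-1}$ such that $\theta[F(z^k)-F(s^k)]\le h(s^k)/4$.

**Step 3. Tangent direction.** Let $d^k$ be the projection of $-(0,0,2G)$ onto

$$
\pi_k=\{d:\bar M(z^k)+J_{z^k}d\in\mathcal K_P\}.
$$

**Step 4. Minimization phase.** Set $s^{k+1}=z^k\oplus t_kd^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying

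$$
\Psi(z^k\oplus td^k,\theta_k)\le\Psi(z^k,\theta_k)-\tfrac12\theta_kt|d^k|^2.
$$

The subproblems in Steps 1 and 3 are convex semidefinite programs.

### 4.3 Convergence results

**Lemma 4.3** *Assume A1 and A2. There are $\bar h,\beta>0$ such that, whenever $h(s)\le\bar h$,*

$$
|Z|\le\beta\big(|J_s^*Z|+|\langle Z,\bar M(s)\rangle|\big)\qquad\text{for all }Z\in\mathcal K_P^*, \tag{13}
$$

*and the inclusion $M(s)+J_sd\in\mathcal K_P$ has a solution with $|d|\le\beta h(s)$.*

*Proof* If (13) failed for all $\bar h$ and $\beta$, compactness would give a feasible point violating Robinson's condition. We may take $\bar h\le1/\beta$.

By (13), the support function of the closed convex set

$$
\{J_sd+t\bar M-B:\ |d|\le1,\ |t|\le1,\ B\in\mathcal K_P\}
$$

is at least $|Z|/\beta$. The set therefore contains the ball of radius $1/\beta$ about zero. After scaling, $\bar M-M=J_sd+t\bar M-B$ with $|d|,|t|\le\beta h(s)\le1$ and $B\in\mathcal K_P$. Thus $M+J_sd=B+(1-t)\bar M\in\mathcal K_P$. □

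**Theorem 4.4** *Assume A1 and A2, and let $F$ be of class $C^2$. Algorithm 4.2 is well defined, and:*

1. *All but $O(\varepsilon^{-2})$ iterations satisfy $h(z^k)\le\varepsilon^2$ and $|d^k|\le\varepsilon$.*
2. *Every limit point of $\{z^k\}$ is feasible for (1) and satisfies (5).*

*Proof* Adding a constant, we may assume $F\ge0$. If $h(s^k)=0$, then $z^k=s^k$, so Step 2 always gives $\theta_k>0$.

The set $\pi_k$ is convex and contains zero. Hence $|d^k|\le2|G|$, and Taylor's theorem gives, for $0\le t\le1$,

$$
F(z^k\oplus td^k)\le F(z^k)-t|d^k|^2+Lt^2|d^k|^2,\qquad h(z^k\oplus td^k)\le h(z^k)+Lt^2|d^k|^2.
$$

Here $L$ is uniform on compact sets. Step 4 accepts every $t$ with $(1+\theta_k)Lt\le\theta_k/2$, so it terminates. Steps 1, 2 and 4 give

$$
\Psi(s^{k+1},\theta_k)\le\Psi(s^k,\theta_{k-1})-\tfrac14h(s^k)-\tfrac12\theta_kt_k|d^k|^2. \tag{14}
$$

In particular, $h(s^k)$ is bounded, and $s^k$ and $z^k$ remain in a compact set.

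If $h(s^k)$ is small, Lemma 4.3 shows that the direction in Step 1 satisfies $|d|\le\beta h(s^k)$ and $h(s^k\oplus d)=O(h(s^k)^2)$. It is therefore accepted, and $F(z^k)-F(s^k)\le ch(s^k)$. For larger values of $h(s^k)$, the same inequality follows from the boundedness of $F$.

Thus $\theta_k$ and $t_k$ are bounded away from zero. Summing (14) gives $\sum_k[h(s^k)+|d^k|^2]<\infty$, which proves item 1.

For large $k$, (13) gives Robinson's condition for the projection in Step 3. Its multiplier $Z^k\in\mathcal K_P^*$ satisfies

$$
J_{z^k}^*Z^k=(0,0,2G)+d^k,\qquad \langle Z^k,\bar M(z^k)\rangle=-\langle J_{z^k}^*Z^k,d^k\rangle.
$$

By (13), these multipliers are bounded. Passing to a limit, with $d^k\to0$ and $h(z^k)\to0$, gives feasibility and (5). □

The constants in this proof depend on $\beta$, $\bar h$, the initial data and bounds on $A$ and $F$. No lower bound on a spectral gap is used.

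## 5 Examples

We first show that the situation of Theorem 4.1 is typical in a standard random model. Let $p=1$ and $F(y)=|y-e_1|^2$. Take independent symmetric Gaussian matrices $A_i$ whose entries on and above the diagonal are independent and centered, with variance two on the diagonal and one elsewhere.

**Proposition 5.1** *Fix $0<\delta<2$ and let $m\le n\le(3-\delta)m$. With probability tending to one as $m\to\infty$, every local solution has a multiple smallest eigenvalue and fails the AGP condition. If also $n\ge2m-2$, then with probability tending to one there is no strong AGP point.*

*Proof* The function $g$ vanishes only at $\pm e_1$. By Theorems 3.1 and 4.1 and Lemma 3.3, it suffices to show that, with probability tending to one, $e_1$ is not a lowest eigenvector of any $A(x)$. Write

$$
A(x)=\begin{pmatrix}\alpha^Tx&(Rx)^T\\Rx&\tilde A(x)\end{pmatrix},
$$

where $\alpha$, $R$ and $\tilde A$ are independent. The vector $e_1$ is a lowest eigenvector exactly when $Rx=0$ and $\alpha^Tx\le\lambda_1(\tilde A(x))$.

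The squared length of the projection of $\alpha$ onto $\ker R$ is distributed as $2\chi^2_{n-m+1}$. With probability tending to one, therefore, $\alpha^Tx\ge-\sqrt{(4-\delta)m}$ for all unit $x\in\ker R$.

For a fixed unit $x$, the matrix $\tilde A(x)$ belongs to the Gaussian orthogonal ensemble. The large deviation principle for its spectral measure [7], which has speed $m^2$, gives

$$
\Pr\big\{\lambda_1(\tilde A(x))\ge-\sqrt{(4-\delta/2)m}\,\big\}\le e^{-cm^2}
$$

for some $c>0$ and all large $m$. By Markov's inequality, $\sum_i|\tilde A_i|^2\le m^4$ with probability tending to one. In that event, $\lambda_1(\tilde A(x))$ is $m^2$-Lipschitz in $x$.

The unit sphere has an $m^{-2}$-net with $e^{O(m\log m)}$ points. A union bound now shows that, with probability tending to one, $\lambda_1(\tilde A(x))<-\sqrt{(4-\delta)m}$ for all unit $x$. The two estimates exclude $e_1$. □

The constant three is familiar from the recovery of rank-one matrices by convex programming [2].

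Two restrictions in Theorem 3.1 are essential. If the objective may also depend on $x$, any feasible point can be made the solution by minimizing the distance to it. To see that A2 cannot be dropped, take $p=1$ and $m\ge3$, and let $\mathcal L$ consist of all matrices having $e_1$ as an eigenvector. Then $n=\tau_{m-1}\ge m$. Nevertheless, every feasible point with $y=e_1$ and a positive gap is a local solution for every $F$, because the follower's response is locally constant.

## 6 Conclusions and future research

For transversal linear families and objectives that depend only on the invariant subspace, (6) and (7) describe exactly the multiplicities at binding local solutions. Each allowed type occurs on an open set of problems. When $n>p(m-p)$, the spectral gap is closed at all such solutions.

In the smallest eigenvector problem, a global lower level solver does remove the unwanted eigenpairs. For $n\ge m$ and almost every family, however, the binding solutions fail the stationarity condition that the method of [3] seeks. Including the cone in the tangent set and allowing the restoration to move $x$ gives a method whose limit points satisfy the necessary condition (5).

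We have not tested Algorithm 4.2 numerically. Two further questions remain open. The first is which multiplicity within the range (2) is typical in the Gaussian model. The second is what replaces (7) for sparse or otherwise structured families that violate A2.

## References

1. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128 (1997)
2. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference **3**, 224–294 (2014)
3. Andreani, R., Castro, S.L.C., Chela, J.L., Friedlander, A., Santos, S.A.: An inexact-restoration method for nonlinear bilevel programming problems. Comput. Optim. Appl. **43**, 307–328 (2009)
4. Arbel, M., Mairal, J.: Non-convex bilevel games with critical point selection maps. arXiv:2207.04888 (2022)
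5. Arnold, V.I.: Modes and quasimodes. Funct. Anal. Appl. **6**, 94–101 (1972)
6. Barrett, W., Fallat, S., Hall, H.T., Hogben, L., Lin, J.C.-H., Shader, B.L.: Generalizations of the strong Arnold property and the minimum number of distinct eigenvalues of a graph. Electron. J. Comb. **24**(2), P2.40 (2017)
7. Ben Arous, G., Guionnet, A.: Large deviations for Wigner's law and Voiculescu's non-commutative entropy. Probab. Theory Relat. Fields **108**, 517–542 (1997)
8. Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S.: Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074 (2025)
9. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
10. Bueno, L.F., Martínez, J.M.: On the complexity of an inexact restoration method for constrained optimization. SIAM J. Optim. **30**, 80–101 (2020)
11. Fischer, A., Friedlander, A.: A new line search inexact restoration approach for nonlinear programming. Comput. Optim. Appl. **46**, 333–346 (2010)
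12. Martínez, J.M., Svaiter, B.F.: A practical optimality condition without constraint qualifications for nonlinear programming. J. Optim. Theory Appl. **118**, 117–133 (2003)
13. Masiha, S., Shen, Z., Kiyavash, N., He, N.: Select-then-differentiate: solving bilevel optimization with manifold lower-level solution sets. arXiv:2605.09209 (2026)
14. Mirrlees, J.A.: The theory of moral hazard and unobservable behaviour: Part I. Rev. Econ. Stud. **66**, 3–21 (1999)
15. Nie, J., Ranestad, K., Sturmfels, B.: The algebraic degree of semidefinite programming. Math. Program. **122**, 379–405 (2010)
16. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
17. Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
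18. Shapiro, A., Fan, M.K.H.: On eigenvalue optimization. SIAM J. Optim. **5**, 552–569 (1995)
19. Zhang, Z., Yu, M., Velasquez, A., Bastian, N.D., Liu, J.: To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity. arXiv:2609.30501 (2026)
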